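\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A short proof of convergence of the dynamical systems method for
linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Au=f$ be a solvable equation in a Hilbert space, with $A$ selfadjoint
and possibly unbounded. Ramm's theorems on the convergence of the method
$\dot u=i(A+ia)u-if$ to the minimal-norm solution are derived from one
differential inequality. It covers both a constant parameter $a$, later
sent to zero, and a continuous parameter $a(t)$ decreasing to zero with
divergent integral. It also covers noisy data, with a suitable stopping
time. Spectral integrals and weak compactness are not used. Short proofs
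are also given for the version of the method designed for closed, densely
defined operators, including its discrepancy principle for small noise
levels.\footnote{Key words: ill-posed problems, dynamical systems method
(DSM), Lyapunov function, unbounded operators, discrepancy principle.}
\end{abstract}

\section{Introduction}\label{S:1}

This paper gives a simpler justification of the Dynamical Systems Method
(DSM) in the form proposed by Ramm \cite{R}.

Let $A$ be a closed, densely defined linear operator in a complex Hilbert
space $H$. Throughout, the equation
\begin{equation}\label{e1.1}
Au=f
\end{equation}
is assumed solvable, and $y$ is its minimal-norm solution, so that $Ay=f$
and $y\perp N(A)$. The available data $f_\delta$ satisfy
$\|f_\delta-f\|\le\delta$. Exact data correspond to $\delta=0$.

For $A=A^*$ the method approximates $y$ by the solution of
\begin{equation}\label{e1.2}
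\dot u=i(A+ia(t))u-if_\delta,\qquad u(0)=0,
\end{equation}
where $a(t)>0$ is continuous. The main result of \cite{R} is that this
method converges and is stable. It is stated there as four theorems:
Theorems 1 and 2 for constant $a$, and Theorems 3 and 4 for decaying $a$.
We prove all four, under the same numbers, from Lemma~\ref{L:1} below.

Two approaches to this result are known to us. The first, used in \cite{R}
and \cite{R1}, writes the error as a spectral integral and passes to the
limit under the integral sign. For decaying $a$ it involves two
integrations by parts, an oscillatory integral, and the additional
hypothesis $a'+a^2\in L^1(0,\infty)$.

The second approach views \eqref{e1.2} as the Tikhonov-regularized flow of
the maximal monotone map $u\mapsto-i(Au-f)$. Cominetti, Peypouquet and
Sorin \cite{CPS} proved that such flows converge strongly when $a$ has
bounded variation, tends to zero and is not integrable. Their theorem
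contains our Theorem~\ref{T:3}, so the removal of the additional hypothesis
is not new. On this route one bounds the trajectory, shows by a second
differential inequality that its velocity tends to zero, identifies its weak
cluster points, and then deduces strong convergence. See Bo\c t and Nguyen
\cite[Section 2.1]{BN} for an account with continuous operators.

Our proof replaces these steps by an estimate for the single function
\[
\|u(t)-y+ia(t)z\|+a(t)\|z\|,
\]
where $z$ is fixed and $Az$ is close to $y$. The same estimate accounts for
the noise, and $a$ is never differentiated.

Several ingredients are classical. Approximating $y$ from the range of the
operator is the device of the usual proof of the mean ergodic theorem
\cite[Chapter VIII]{Y}. In regularization theory it is known as the method
of approximate source conditions \cite{HDK}. Comparison with a shifted
solution is familiar from proofs of convergence rates
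\cite[Chapter 10]{EHN}. What we add is the function above and the use of its
monotonicity in $a$, which we have not seen elsewhere.

We rely on three standard facts.

\smallskip\noindent
\emph{Density.} Since $N(A)^\perp=\overline{R(A^*)}$, the number
\begin{equation}\label{e1.3}
\eta:=\|y-A^*z\|,\qquad z\in D(A^*),
\end{equation}
can be made arbitrarily small by the choice of $z$. The letters $z$ and
$\eta$ keep this meaning below.

\smallskip\noindent
\emph{Gronwall's inequality.} Let $D^+$ denote the upper right derivative,
and put $m(t):=\exp\int_0^ta(s)\,ds$. If $\phi$ and $q$ are real and
continuous on $[0,\infty)$, and $D^+\phi\le-a\phi+q$ for $t>0$, then
\begin{equation}\label{e1.4}
\phi(t)\le\frac1{m(t)}\Big(\phi(0)+\int_0^tq(s)m(s)\,ds\Big).
\end{equation}
Indeed, $m\phi-\int_0^tqm\,ds$ is continuous and its upper right derivative
is nonpositive, so it is nonincreasing.

\smallskip\noindent
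\emph{Solvability of \eqref{e1.2}.} If $A=A^*$, then $iA$ generates a
unitary group. For $F\in C^1([0,\infty);H)$ the problem $\dot w=iAw+F$,
$w(0)=0$, has a unique classical solution, given by Duhamel's formula
\cite[Section 4.2]{P}. Take $w=mu$ and $F=-imf_\delta$. Then \eqref{e1.2}
has a unique classical solution, with values in $D(A)$, namely
\begin{equation}\label{e1.5}
u(t)=-\frac{i}{m(t)}\int_0^tm(s)e^{iA(t-s)}f_\delta\,ds.
\end{equation}

Sections \ref{S:2} and \ref{S:3} prove the main result. Sections \ref{S:4}
and \ref{S:5} are independent of them and treat the remaining DSM theorems
of \cite{R}, which are numbered 5, 6 and 10 in the arXiv version.
Theorems 7--9 of that paper concern variational regularization and an
iterative scheme, and are not considered here.

\section{DSM with a constant parameter}\label{S:2}

In this Section and the next, $A=A^*$. For a constant $a>0$ let
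$u_{a,\delta}$ solve \eqref{e1.2}, and let $u_a$ be the solution with exact
data.

\begin{theorem}\label{T:1}
For every $a>0$ the limit $u_a(\infty):=\lim_{t\to\infty}u_a(t)$ exists, and
$\lim_{a\to0}u_a(\infty)=y$.
\end{theorem}

\begin{theorem}\label{T:2}
Suppose that $a(\delta)\to0$, $\delta/a(\delta)\to0$ and
$a(\delta)t_\delta\to\infty$ as $\delta\to0$; for instance,
$a(\delta)=\delta^{1/2}$ and $t_\delta=\delta^{-1}$. Then
$u_{a(\delta),\delta}(t_\delta)\to y$ as $\delta\to0$.
\end{theorem}

The idea is that $y-iaz$ is almost an equilibrium of \eqref{e1.2}. The
following lemma expresses this. It allows a variable $a$, which will be
needed in Section~\ref{S:3}.

\begin{lemma}\label{L:1}
Let $u$ solve \eqref{e1.2}, fix $z\in D(A)$, and put
\[
V_\alpha(t):=\|u(t)-y+i\alpha z\|+\alpha\|z\|,\qquad\alpha\ge0.
\]
Then $V_\alpha(t)$ is nondecreasing in $\alpha$. In particular,
$\|u(t)-y\|\le V_\alpha(t)$. For fixed $\alpha$, at every $t>0$ with
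$a(t)=\alpha$,
\begin{equation}\label{e2.1}
D^+V_\alpha(t)\le-\alpha V_\alpha(t)+\alpha\eta+2\alpha^2\|z\|+\delta.
\end{equation}
\end{lemma}

\begin{proof}
The monotonicity is the triangle inequality. Put $v:=u-y+i\alpha z$. Since
$Ay=f$, at a time when $a(t)=\alpha$ equation \eqref{e1.2} reads
\[
\dot v=iAv-\alpha v+r,\qquad r:=\alpha(Az-y)+i\alpha^2z+i(f-f_\delta).
\]
As $(Av,v)$ is real, $\re(\dot v,v)\le-\alpha\|v\|^2+\|r\|\,\|v\|$. Hence
\[
D^+\|v\|\le-\alpha\|v\|+\|r\|.
\]
This also holds if $v(t)=0$, because then $D^+\|v\|=\|\dot v\|=\|r\|$. To get
\eqref{e2.1}, substitute $\|v\|=V_\alpha-\alpha\|z\|$ and use
$\|r\|\le\alpha\eta+\alpha^2\|z\|+\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T:1} and \ref{T:2}]
Apply \eqref{e1.4} to \eqref{e2.1} with $\alpha=a$. Since
$V_a(0)\le\|y\|+2a\|z\|$, we obtain
\begin{equation}\label{e2.2}
\|u_{a,\delta}(t)-y\|\le V_a(t)\le\eta+2a\|z\|+e^{-at}\|y\|+\frac\delta a.
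\end{equation}
Under the hypotheses of Theorem~\ref{T:2} the last three terms tend to zero,
and $\eta$ is arbitrarily small. This gives Theorem~\ref{T:2}.

By \eqref{e1.5}, $u_a(t)=-i\int_0^te^{-as}e^{iAs}f\,ds$. The integrand has
norm $e^{-as}\|f\|$, so $u_a(\infty)$ exists. Now \eqref{e2.2} with
$\delta=0$ gives $\|u_a(\infty)-y\|\le\eta+2a\|z\|$, and Theorem~\ref{T:1}
follows in the same way.
\end{proof}

\begin{remark}
The conditions in Theorem~\ref{T:2} are those of \cite{R1}. They are implied
by the conditions (2.16) of \cite{R}. If $y=Az$, then $\eta=0$, and
\eqref{e2.2} with $a=\delta^{1/2}$, $t=\delta^{-1}$ recovers the rate
$O(\delta^{1/2})$ found in \cite{R}.
\end{remark}

\section{DSM with a decaying parameter}\label{S:3}

Suppose from now on that
\begin{equation}\label{e3.1}
a>0\ \text{is continuous and nonincreasing on }[0,\infty),\qquad
\lim_{t\to\infty}a(t)=0.
\end{equation}
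Write $u_\delta$ for the solution of \eqref{e1.2}, and $u$ for the solution
with exact data.

\begin{theorem}\label{T:3}
If $A=A^*$, \eqref{e3.1} holds and $\int_0^\infty a(s)\,ds=\infty$, then
$u(t)\to y$ as $t\to\infty$.
\end{theorem}

\begin{theorem}\label{T:4}
Under the assumptions of Theorem~\ref{T:3}, $u_\delta(t_\delta)\to y$ as
$\delta\to0$ whenever $t_\delta\to\infty$ and $\delta/a(t_\delta)\to0$. For
small $\delta$, one such choice is any root of $a(t_\delta)=\delta^{1/2}$.
\end{theorem}

Lowering the parameter can only lower $V_\alpha$. Therefore inequality
\eqref{e2.1} remains true when the parameter decreases with time.

\begin{proof}[Proof of Theorems \ref{T:3} and \ref{T:4}]
Apply Lemma~\ref{L:1} to $u_\delta$, and put $\phi(t):=V_{a(t)}(t)$. This
function is continuous, and $\phi(t+h)\le V_{a(t)}(t+h)$ for $h\ge0$, with
equality at $h=0$. So \eqref{e2.1} gives
\[
D^+\phi\le-a\phi+a\big(\eta+2a\|z\|+\delta/a\big).
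\]
Use \eqref{e1.4}, together with $am=\dot m$ and $a(s)\ge a(t)$ for $s\le t$:
\begin{equation}\label{e3.2}
\|u_\delta(t)-y\|\le\phi(t)\le\eta+\frac\delta{a(t)}
+\frac1{m(t)}\Big(\phi(0)+2\|z\|\int_0^ta\dot m\,ds\Big).
\end{equation}
The last term does not depend on $\delta$. Since $m(t)\to\infty$,
l'Hospital's rule shows that it tends to $2\|z\|\lim_{t\to\infty}a(t)=0$. As
$\eta$ is arbitrarily small, we get Theorem~\ref{T:3} by taking $\delta=0$,
and Theorem~\ref{T:4} by taking $t=t_\delta$.
\end{proof}

\begin{remark}
Theorems \ref{T:1}--\ref{T:4} extend to any closed, densely defined $A$ by a
standard device. The operator $\mathcal A(x_1,x_2):=(A^*x_2,Ax_1)$, with
domain $D(A)\times D(A^*)$, is selfadjoint in $H\oplus H$. One has
$\mathcal A(y,0)=(0,f)$ and $(y,0)\perp N(\mathcal A)$. So it suffices to
solve \eqref{e1.2} for $\mathcal A$ with the data $(0,f_\delta)$.
\end{remark}

\section{DSM for closed operators}\label{S:4}

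Let $A$ be closed and densely defined. For $\alpha>0$ the space $D(A)$ is
complete with respect to the inner product $(Ax,Ah)+\alpha(x,h)$. By the
Riesz theorem there is a unique $x_\alpha\in D(A)$ such that
\begin{equation}\label{e4.1}
(Ax_\alpha-f_\delta,Ah)+\alpha(x_\alpha,h)=0\qquad\forall h\in D(A).
\end{equation}
It depends continuously on $f_\delta$, and it equals
$(A^*A+\alpha)^{-1}A^*f_\delta$ when $f_\delta\in D(A^*)$. Thus it is the
element denoted by $T_\alpha^{-1}A^*f_\delta$ in \cite{R}. For
$d:=x_\alpha-x_\beta$, equation \eqref{e4.1} gives
$\|Ad\|^2+\alpha\|d\|^2=(\beta-\alpha)(x_\beta,d)$. Hence $x_\alpha$ and
$Ax_\alpha$ are continuous in $\alpha$.

Fix $u_0\in H$. In this Section and the next, $u_\delta$ solves
\begin{equation}\label{e4.2}
\dot u_\delta=-u_\delta+x_{a(t)},\qquad u_\delta(0)=u_0,
\end{equation}
and $u$ is the solution with exact data.

\begin{theorem}\label{T:5}
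If \eqref{e3.1} holds, then $u(t)\to y$ as $t\to\infty$.
\end{theorem}

\begin{theorem}\label{T:6}
If \eqref{e3.1} holds, and $t_\delta\to\infty$ and
$\delta/\sqrt{a(t_\delta)}\to0$ as $\delta\to0$, then
$u_\delta(t_\delta)\to y$.
\end{theorem}

The proof uses the usual energy estimate for Tikhonov regularization, in a
form that will also serve in Section~\ref{S:5}.

\begin{proof}[Proof of Theorems \ref{T:5} and \ref{T:6}]
Put $w:=x_\alpha-y$ and $\rho:=\|Ax_\alpha-f_\delta\|$. Since
$Aw=(Ax_\alpha-f_\delta)+(f_\delta-f)$, equation \eqref{e4.1} with $h=w$
gives $\alpha\re(x_\alpha,w)\le\rho(\delta-\rho)$. Also
\[
|(y,w)|\le\eta\|w\|+|(z,Aw)|\le\eta\|w\|+\|z\|(\rho+\delta).
\]
As $\|w\|^2=\re(x_\alpha,w)-\re(y,w)$, it follows that
\begin{equation}\label{e4.3}
\alpha\|w\|\,(\|w\|-\eta)\le\rho(\delta-\rho)+\alpha\|z\|(\rho+\delta).
\end{equation}
If the right side is at most $\alpha M^2$, where $M\ge0$, then
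$\|w\|\le\eta+M$. With $\sigma:=\delta+\alpha\|z\|$, the right side equals
$\rho(\sigma-\rho)+\alpha\|z\|\delta$, which is at most $\sigma^2$. Therefore
\[
\|x_\alpha-y\|\le\eta+\sqrt\alpha\,\|z\|+\delta/\sqrt\alpha.
\]
Solving \eqref{e4.2}, we find
\begin{equation}\label{e4.4}
\|u_\delta(t)-y\|\le e^{-t}\|u_0-y\|+\int_0^te^{s-t}\|x_{a(s)}-y\|\,ds.
\end{equation}
Put $\omega(t):=\int_0^te^{s-t}\sqrt{a(s)}\,ds$. By l'Hospital's rule,
$\omega(t)\to0$ as $t\to\infty$. The last two estimates give
\[
\|u_\delta(t)-y\|\le\eta+e^{-t}\|u_0-y\|+\|z\|\,\omega(t)
+\frac\delta{\sqrt{a(t)}}.
\]
Both theorems follow, because $\eta$ is arbitrarily small.
\end{proof}

\section{Stopping by the discrepancy principle}\label{S:5}

The stopping rule below is justified in \cite[Theorem 10]{R} for convex
$a\in C^2$ with $\dot a/a\to0$, and is studied in \cite[Theorem 2]{R2} under
the condition $\dot a/a^2\to0$. We need no smoothness of $a$ beyond
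continuity.

\begin{theorem}\label{T:7}
Let $A$ be closed and densely defined, let \eqref{e3.1} hold, and let $C>1$
and $\|f_\delta\|>C\delta$. Then for all sufficiently small $\delta>0$ the
equation
\begin{equation}\label{e5.1}
\|Ax_{a(t)}-f_\delta\|=C\delta
\end{equation}
has a smallest root $t_\delta$. As $\delta\to0$, one has $t_\delta\to\infty$
and $u_\delta(t_\delta)\to y$.
\end{theorem}

The point is that, until the discrepancy falls below $C\delta$, the noise
level can be eliminated from \eqref{e4.3}.

\begin{proof}
Put $\rho(t):=\|Ax_{a(t)}-f_\delta\|$. With $z=0$, inequality \eqref{e4.3}
gives $\rho(\rho-\delta)\le a(t)\|y\|^2/4$. So $\rho(t)\le C\delta$ for
large $t$. Let $t_\delta\ge0$ be the first time at which this holds.

Suppose that $t_\delta\le T<\infty$ along a sequence $\delta\to0$, and write
$x:=x_{a(t_\delta)}$. Then $Ax\to f$. Equation \eqref{e4.1} with $h=x$ gives
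$a(T)\|x\|^2\le C\delta\|Ax\|\to0$. Since $A$ is closed, $f=0$, which
contradicts $\|f_\delta\|>C\delta$. Thus $t_\delta\to\infty$. In particular,
for small $\delta$ we have $t_\delta>0$, and by continuity $t_\delta$ is the
smallest root of \eqref{e5.1}.

For such $\delta$ and $0\le s\le t_\delta$ we have $\delta\le\rho(s)/C$. Put
$\alpha=a(s)$ and $K:=\sqrt{C/(C-1)}$. The right side of \eqref{e4.3} is
then at most
\[
-\rho^2/K^2+2\alpha\|z\|\rho\le K^2\alpha^2\|z\|^2.
\]
Hence $\|x_{a(s)}-y\|\le\eta+K\|z\|\sqrt{a(s)}$, and \eqref{e4.4} yields
\[
\|u_\delta(t_\delta)-y\|\le\eta+e^{-t_\delta}\|u_0-y\|
+K\|z\|\,\omega(t_\delta).
\]
The last two terms tend to zero, and $\eta$ is arbitrarily small.
\end{proof}

\begin{remark}
The restriction to small $\delta$ is not stated in \cite[Theorem 10]{R}, but
it is necessary. If $A=I$, then $\rho(t)=a(t)\|f_\delta\|/(1+a(t))$, and
\eqref{e5.1} has no root $t\ge0$ when $\rho(0)<C\delta$.
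\end{remark}

\begin{thebibliography}{99}

\bibitem{BN} R. I. Bo\c t and D.-K. Nguyen, Tikhonov regularization of
monotone operator flows not only ensures strong convergence of the
trajectories but also speeds up the vanishing of the residuals,
arXiv:2406.00852.

\bibitem{CPS} R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic
convergence of evolution equations governed by maximal monotone operators
with Tikhonov regularization, J. Differential Equations 245 (2008),
3753--3763.

\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of
Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{HDK} B. Hofmann, D. D\"uvelmeyer and K. Krumbiegel, Approximate
source conditions in Tikhonov regularization -- new analytical results and
some numerical studies, Math. Model. Anal. 11 (2006), 41--56.

\bibitem{P} A. Pazy, \emph{Semigroups of Linear Operators and Applications
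to Partial Differential Equations}, Springer, New York, 1983.

\bibitem{R} A. G. Ramm, Dynamical systems method for solving linear
ill-posed problems, Ann. Polon. Math. 95 (2009), 253--272;
arXiv:math/0601696.

\bibitem{R1} A. G. Ramm, DSM for solving ill-conditioned linear algebraic
systems, arXiv:math/0601299.

\bibitem{R2} A. G. Ramm, Discrepancy principle for DSM, arXiv:math/0603632.

\bibitem{Y} K. Yosida, \emph{Functional Analysis}, 6th ed., Springer,
Berlin, 1980.

\end{thebibliography}

\end{document}
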